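# How small can an intentional explanation be? Hidden states, patience and finite experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a finite experiment can refute the claim that a system is a rational agent with a small model of its world. McGregor, timorl and Virgo showed that every deterministic policy is uniquely optimal for some *teleo-environment*, but their environment contains a copy of the policy. We measure an environment by its number $m$ of hidden states and its *patience* $H$, an effective time horizon. Probabilities may be arbitrary real numbers, and the sensor and action alphabets are fixed, with at least two letters each.

We show that any deterministic behaviour lasting $T$ steps, on all sensor sequences at once, is the beginning of a uniquely optimal policy for an environment with $m=O(T)$ and $H=O(1)$. For every fixed $\epsilon>0$ the same holds with $m=O(1)$ and $H=O(T^{2+\epsilon})$. In both cases only the prior depends on the behaviour. Conversely, almost every such behaviour requires $mH=\Omega(T)$. Thus the first construction is optimal up to a constant factor, and the second up to the exponent of $T$.

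Additionally, we give finite-state policies for which the original construction is optimal to within five states, if the whole infinite behaviour is to be specified.

**Keywords:** as-if agency, intentional stance, POMDPs, specifiability, probabilistic automata, lower bounds

## 1 Introduction

This paper concerns the formalisation of Dennett's intentional stance by McGregor, timorl and Virgo [1, 2]. In their framework the observable behaviour of a system is a *policy*, and the beliefs and goal attributed to it form a *teleo-environment*. An environment *specifies* a policy if that policy alone maximises the probability of succeeding at least once.

They prove that every deterministic policy can be specified [1, Theorem 6.3.2], and read this as an obstacle to recognising agents by their behaviour [2, Section 3.4]. Their proof uses a *testing environment*, which runs the policy and punishes any departure from it. It has one state for each state of the policy, and one more.

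A theorist might hope to avoid the obstacle by admitting only small environments. We investigate how far this helps.

Finitely many finite runs of a deterministic system reveal at most its *depth-$T$ behaviour* for some $T$, meaning its first $T$ actions in response to every sensor sequence. We say that an environment *explains* this behaviour if it specifies a policy that begins in that way. By counting, most depth-$T$ behaviours can be produced only by policies with exponentially many states, so their testing environments are exponentially large.

We limit two resources. One is the number $m$ of hidden states. The other is the *patience* $H$, the longest expected time for which the outcome can remain unsettled. Discounting by a factor $1-1/H$ gives patience at most $H$. We assume throughout that there are at least two sensor values and two actions.

In Section 4 we construct, for each $T$, two machines that can each explain every depth-$T$ behaviour through the choice of prior. The first has $O(T)$ states and constant patience. The second has a number of states independent of $T$, and patience $O(T^{2+\epsilon})$ for any fixed $\epsilon>0$. Hence there is a constant $m_0$ such that no finite experiment on a deterministic system can refute the claim that it is specified by an environment with at most $m_0$ states.

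In Section 5 we prove that almost every depth-$T$ behaviour requires $mH=\Omega(T)$. The claim of agency therefore becomes refutable once both resources are bounded. For all sufficiently large $m$ and $H$, the least depth $T^*(m,H)$ at which it can be refuted satisfies

$$c_\epsilon\,\bigl(m+H^{1/2-\epsilon}\bigr)\;\le\;T^*(m,H)\;\le\;C\,mH .$$

For fixed large $H$ this gives $T^*=\Theta(m)$. For fixed large $m$ the dependence on $H$ is polynomial, but we do not determine the exponent.

In Section 6 we show that the restriction to finite depth is essential. For each odd $k$ there is a deterministic policy with $k+4$ states that no environment with fewer than $k$ states specifies, whatever its patience.

The constructions save states, not bits. The behaviour is stored in a very precise prior, the advantage of the optimal policy can be tiny, and the constants are large. The lower bounds hold even though unlimited precision is allowed.

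### 1.1 The certificate approach

The goal we attribute to the system is to *prove*, by its later actions, that its first $T$ steps belong to a certain set. The proof consists of two integers satisfying a polynomial equation, which a small machine can check.

The difficulty is that the behaviour and the proof share one channel. Any short signal announcing the proof might already occur in the behaviour. A machine with $O(T)$ states can count to $T$, but a machine of constant size cannot. In that case we have the agent replay its early actions, some copies complemented, so that their effect on the check cancels exactly. An arithmetic separation bound stops it from cheating with an approximate cancellation.

## 2 Relation to previous work

### 2.1 Attributing agency

The closest earlier result is the testing environment of [1]. Orseau, McGregor McGill and Legg [3] distinguish agents from devices relative to given classes of each. Biehl and Virgo [4] interpret systems as solving partially observable Markov decision processes (POMDPs). Results saying that almost any behaviour can be rationalised are also familiar in economics [5, 6]. Recent theorems about world models [7, 8] address a different question, since they start from competence in a given environment. We know of no earlier bounds relating the hidden states and horizon of an explanation to the depth of the behaviour explained.

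### 2.2 Probabilistic automata

Simulating signed weights by probabilities goes back to Turakainen [9]. Finite probabilistic verifiers were studied by Condon and Lipton [10], and Diophantine equations have been encoded in probabilistic automata, for example by Bell [11]. Dimitrijevs and Yakaryılmaz [12] store an arbitrary language in one real probability and verify it, in a weak sense, in constant space. Our use of the prior is in the same spirit, but their verifier receives its input and its proof separately.

We code finite sets by Gödel's pairwise coprime numbers. Our separation bound is the classical norm argument, as used by Garsia [13].

### 2.3 Sign patterns and matrix products

The lower bound uses the linear representation of POMDP values [14] and Warren's method of counting sign patterns [15, 16]. It also needs a bound on how long a contracting family of matrices can postpone contraction in a different norm. The inequalities of Bochi [17] and Breuillard [18] give such bounds, but the delays they yield are at least quadratic in the dimension. We need a linear bound that allows branching over sensor values, and prove one using Peetre's $K$-functional [19].

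## 3 Finite environments

### 3.1 Policies and behaviours

Fix finite sets $S$ of sensor values and $A$ of actions, each of the form $\{0,1,\dots\}$ with at least two elements. All constants may depend on $|S|$ and $|A|$. Put $\Sigma=S\times A$. A *history* is a finite word over $\Sigma$, and a *run* is an infinite one.

At each time $t\ge0$ the policy emits $a_t\in A$. Simultaneously the environment emits $s_t\in S$ and either $\top$ (success) or $\bot$. The policy never sees this last signal.

We use the unrolled description of transducers [1, Section 3.2]. A policy $\pi$ assigns a distribution over actions to each *valid* history, meaning one whose actions all had positive probability. We write $\pi(h)$ for the product of these probabilities, which is zero for invalid $h$. We write $\pi\bullet h$ for the policy that remains after $h$.

Let $V(\pi)$ be the probability that $\top$ occurs at least once. An environment *specifies* $\pi$ if $V(\pi)>V(\pi')$ for every other policy $\pi'$, deterministic or not.

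**Definition 3.1.1 (Explanation).** For $T\ge1$, a *depth-$T$ behaviour* is a function $f\colon S^{<T}\to A$. A history of length at most $T$ *follows* $f$ if each of its actions satisfies $a_t=f(s_0\cdots s_{t-1})$. An environment *explains* $f$ if it specifies a deterministic policy whose first $T$ actions are given by $f$.

### 3.2 Machines

**Definition 3.2.1 (Machine).** A *machine* has a finite state set $Y$. In state $y$ it draws an output in $S\times\{\bot,\top\}$ from a distribution depending on $y$. It then draws its next state from a distribution depending on $y$, the output and the action. A machine and a *prior* $\psi$ on $Y$ determine a teleo-environment.

This includes the finite unifilar machines of [1], whose transitions are deterministic. It also includes the finite stochastic Moore machines, whose transitions ignore the output. Our constructions give Moore machines, while our lower bounds apply to all machines.

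**Definition 3.2.2 (Patience).** A state is *live* if some policy has positive success probability from it, and *dead* otherwise. A time step is *unsettled* if the state is live and no success has occurred earlier. The *patience* of a machine is the supremum, over initial states and policies, of the expected number of unsettled steps.

### 3.3 Beliefs

Dead states lead only to dead states, so we index vectors and matrices by the live states. Let $r(y)$ be the probability of emitting $\top$ in state $y$. Let $M_{s,a}(y,y')$ be the probability of emitting $(s,\bot)$ and moving to $y'$ under action $a$. Write $M_h$ for the product of these matrices along $h$. Then

$$V(\pi)=\psi\alpha_\pi,\qquad\text{where}\quad \alpha_\pi=\sum_h\pi(h)M_h\,r .$$

The row vector $b_h=\psi M_h$ is the unnormalised belief obtained by value-laden filtering. We will need a strict form of the Bellman property of [1].

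**Lemma 3.3.1 (Specification persists).** *If an environment specifies a deterministic policy $\pi$ and $h$ is valid for $\pi$, then $b_h\alpha_{\pi\bullet h}>b_h\alpha_{\pi'}$ for every $\pi'\ne\pi\bullet h$.*

*Proof.* Splicing $\pi'$ into $\pi$ after $h$ gives a policy different from $\pi$. Its success probability is $V(\pi)+b_h(\alpha_{\pi'}-\alpha_{\pi\bullet h})$, which must be less than $V(\pi)$. ∎

## 4 Finite behaviours have small explanations

In this section $\mathbb E_\pi$ denotes expectation over the run produced by $\pi$ when the sensor values are independent and uniform.

### 4.1 Polynomial goals

We divide the actions of a run into 20 *tracks*. Track $i$, for $0\le i<20$, is the bit sequence $x$ with $x_t=1$ exactly when $a_{20t+i}\ne0$. For a bounded sequence $x$ and $0<\gamma<1$, write

$$x(\gamma)=\sum_{t\ge0}x_t\gamma^t,\qquad x^{[j]}(\gamma)=\sum_{t\ge0}\binom tj x_t\gamma^t .$$

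**Definition 4.1.1 (Readings).** A *reading* with discount $\gamma$ is a function of the run of one of the following forms:

1. $\sum_t\gamma^t g(s_t,a_t)$, for some $g\colon\Sigma\to[0,\infty)$;
2. $x^{[j]}(\gamma)$, for a track $x$ and an *order* $j\ge0$;
3. $\bar x^{[j]}(\gamma)$, where $\bar x=(x_T,x_{T+1},\dots)$ for a track $x$.

Readings of the third form are called *delayed*.

Every reading is continuous on the compact space of runs.

**Lemma 4.1.2 (Polynomials are goals).** *Fix a finite list of readings with discounts at most $\gamma$, and a bound on degree. There is a stochastic Moore machine such that, for every nonconstant polynomial $F$ in these readings within the degree bound, some prior gives*

$$V(\pi)=c_0+c_1\mathbb E_\pi F\quad\text{for all }\pi,\qquad c_1>0 .$$

*Its patience is $O(1/(1-\gamma))$. It has $O(1)$ states if no reading is delayed, and $O(T)$ otherwise. The implied constants depend only on the alphabets, the degree bound, and the number and orders of the readings.*

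*Proof.* First suppose that no reading is delayed. Each reading is a positive multiple of the probability that a small randomised automaton, reading the run, answers yes.

For the first form with discount $\gamma'$, scale $g$ into $[0,1]$. The automaton stops at each step with probability $1-\gamma'$, and then answers yes with probability $g(s_t,a_t)$.

For the second form, the automaton counts time modulo 20. At each step of its track it tosses a coin with head probability $1-\gamma'$, and at the $(j+1)$st head it answers with the current bit. This happens at index $t$ with probability $\binom tj(1-\gamma')^{j+1}\gamma'^{\,t-j}$.

From any state, each automaton answers in expected time $O(1/(1-\gamma))$. To realise a monomial in the yes-probabilities, run independent copies in parallel, wait for all their answers, and take the conjunction. Negating the result realises one minus the monomial.

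Take the disjoint union of both versions of every nonconstant monomial within the degree bound. Given $F$, weight each monomial in proportion to the absolute value of its coefficient, using the negated version when the coefficient is negative. The probability of yes on a given run is then $c_0+c_1F$ with $c_1>0$.

A state of the Moore machine consists of a state of this automaton and the next sensor value, which is drawn uniformly. A yes leads to a state that emits $\top$, and a no leads to a dead state. The expected waiting time is at most the sum of those of the parallel copies, which bounds the patience.

For delayed readings, add one shared counter for the first $20T$ steps. While it runs, the delayed automata are frozen and no final answer is released. At each of these steps the machine moves to the dead state with probability $1/2$. This multiplies every success probability by $2^{-20T}$, and adds at most 2 to the patience bound. ∎

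Next we arrange uniqueness. Let $J$ be the reading $\sum_t a_t(2|A|)^{-t}$.

**Lemma 4.1.3 (Breaking ties).** *Let $F$ be a continuous function on runs. For all but countably many $\kappa>0$, the expectation $\mathbb E_\pi(F+\kappa J)$ has a unique maximiser, and it is deterministic.*

*Proof.* Fix $\kappa$, and let $W(h)$ be the supremum of the expected payoff when the run is forced to begin with $h$. Then

$$W(h)=\max_a |S|^{-1}\sum_sW(h\cdot(s,a)).$$

Call an action *best at $h$* if it attains this maximum. By uniform continuity, $W$ along the prefixes of a run converges uniformly to the payoff. The shortfall of a policy is therefore the expected sum of the shortfalls of its actions in this equation. Hence the maximisers are exactly the policies that use only best actions at their valid histories. In particular, maximisers exist.

If $\pi$ is a maximiser at $\kappa$ and $\pi'$ at $\kappa'>\kappa$, adding the two optimality inequalities gives $\mathbb E_\pi J\le\mathbb E_{\pi'}J$. There can be only countably many disjoint nonempty open intervals. So, outside a countable set of $\kappa$, all maximisers have the same expectation of $J$.

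For such a $\kappa$, suppose that a history $h$ of length $t$ is reached by best actions and has two best actions. Choose two deterministic maximisers that pass through $h$, act differently there, and agree on histories not extending $h$. Conditional on $h$, their expectations of $J$ differ by at least

$$(2|A|)^{-t}\Bigl(1-\frac{|A|-1}{2|A|-1}\Bigr)>0 .$$

This is a contradiction. Thus every history reached by best actions has exactly one best action. ∎

### 4.2 Certificates

The agent must be able to name real numbers and integers, whatever it did at the start.

**Definition 4.2.1 (Free readings and integer tests).** A reading of a track is *free* if there is an interval of positive length such that, however the first $T$ bits are prescribed, the reading can take every value in that interval.

An *integer test* is a system of at most six polynomial equations and inequalities, of degree at most 9, in a real variable $n$ and at most four readings of one track. It must have two properties.

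- *Soundness:* in every solution, $n$ is an integer.
- *Completeness:* for every $w\in\{0,1\}^T$ and every integer $n\ge0$, there is a solution with this $n$ whose track begins with $w$.

**Proposition 4.2.2 (Certifying a behaviour).** *Given an integer test and a free reading, list the readings of the test on tracks 0 and 1, and the free reading on each other track. Add $J$ and one further reading $z$ of discount $1/(4|\Sigma|)$, defined below. For every depth-$T$ behaviour $f$, there is a polynomial of degree at most 22 in these readings whose expectation has a unique maximiser. This maximiser is deterministic and begins with $f$.*

*Proof.* Put $B=4|\Sigma|$, and number the letters of $\Sigma$ from $0$ to $|\Sigma|-1$. Let $\sigma_t$ be the number of the $t$th letter of the run, and put

$$z=\sum_{t\ge0}\sigma_tB^{T-1-t}.$$

If the first $T$ letters form the history $h$, then $e(h)\le z\le e(h)+1/4$, where $e(h)$ is the integer with base-$B$ digits $h$. The map $e$ is injective, with values below $Z=B^T$.

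The numbers $g(n)=1+(n+1)Z!$, for integers $0\le n<Z$, exceed 1 and are pairwise coprime. Indeed, a prime dividing two of them cannot divide $Z!$, so it exceeds $Z$, yet it must divide the difference of their indices.

Let $E$ be the set of histories of length $T$ that follow $f$, and let $\Theta=\prod_{h\in E}g(e(h))$. Consider the system consisting of the integer test for $n$ on track 0, the integer test for $n'$ on track 1, and

$$0\le n\le Z-1,\qquad n'g(n)=\Theta .$$

By soundness and coprimality, every solution has $n\in e(E)$. By completeness, for each $h\in E$ there is a solution with $n=e(h)$ in which tracks 0 and 1 are compatible with $h$.

Replace each inequality $P\ge0$ by $P=y^2$, and each $P>0$ by $Py^2=1$, using a new variable $y$ each time. There are now at most 16 real variables, and all equations have degree at most 11.

Fix one solution for each $h\in E$, and an interval containing all the finitely many values that the variables take in them. Substitute for each variable the free reading of its own track, rescaled affinely to cover that interval. Let $\Pi$ be the sum of the squares of the resulting equations. It depends only on the actions, and has two properties:

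- on every run with $\Pi=0$, we have $n\in e(E)$;
- each $h\in E$ can be continued by a sequence of actions giving $\Pi=0$ and $n=e(h)$, whatever the later sensor values.

Set $F=-(z-n)^2-\Lambda\Pi$. The continuations just described guarantee $F\ge-1/16$.

Call a run *bad* if its first $T$ letters do not form an element of $E$. A bad run with $\Pi=0$ has $|z-n|\ge3/4$. So $\Pi$ is positive on the compact set of bad runs with $|z-n|\le1/2$. Choose $\Lambda>0$ such that $\Lambda\Pi\ge1/4$ on this set. Then $F\le-1/4$ on every bad run.

Finally, choose $\kappa$ as in Lemma 4.1.3, small enough that $0\le\kappa J\le1/8$. Consider a history of length less than $T$ that follows $f$. Continuing with $f$ and then the certificate guarantees $F+\kappa J\ge-1/16$, while any other next action gives at most $-1/8$. The unique maximiser therefore begins with $f$. ∎

### 4.3 Explanations with a clock

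**Theorem 4.3.1 (Linear size, constant patience).** *For every $T$ there is a stochastic Moore machine with $O(T)$ states and patience $O(1)$ such that every depth-$T$ behaviour is explained by some prior on it.*

*Proof.* The delayed reading $\bar x(1/2)$ is free, since it can take every value in $[0,2]$. For an integer test, use

$$\bar x(1/2)>0,\qquad \bar x(1/4)=\bar x(1/2)^2,\qquad \bar x^{[1]}(1/2)=n\,\bar x(1/2).$$

The first two conditions hold exactly when $\bar x$ contains a single 1. The third then says that its position is $n$. Apply Proposition 4.2.2 and Lemma 4.1.2, noting that all discounts are at most $1/2$. ∎

### 4.4 Explanations without a clock

We now do without delayed readings. Let $\lambda\in(0,1)$ satisfy $\lambda^2+\lambda^3=1$, and put

$$
\begin{aligned}
D(y)&=(1-y^2-y^3)^2\,(1-y+y^2)\,(1-y^{18}-y^{27})\\
&=(1-y-y^2+y^4-y^5+y^7+y^8)\,(1-y^{18}-y^{27}).
\end{aligned}
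$$

The first form shows that $D$ has a double zero at $\lambda$ and a zero at $\lambda^{1/9}$. The second shows that its coefficients $D_0,\dots,D_{35}$ lie in $\{-1,0,1\}$, with $D_0=1$. They will tell the agent when to replay its first $T$ bits and when to replay their complement.

**Lemma 4.4.1 (Naming an integer without a clock).** *Fix an integer $k\ge1$. For every $T$ there are an integer test and a free reading that use no delayed readings. All their orders are at most $k$, and each of their discounts $\gamma'$ satisfies $1/(1-\gamma')=O_k(T^{2+1/k})$.*

*Proof.* **Parameters.** Put

$$\mu=\lambda^{1/(9T)},\qquad \gamma=\mu^9,\qquad G=(36T)^{k+1}.$$

Let $L$ be the least integer with $L\ge36T$ and $\binom Lk>4G$. Then $L=O_k(T^{1+1/k})$. Define $\eta$ by

$$2\eta=\bigl(L^2\,2^{L/T}\bigr)^{-27T}.$$

Let $L'\ge L$ be the least integer with $\sum_{t>L'}t\mu^t<\eta$. This sum is at most $\mu^{L'/2}\sum_t t\mu^{t/2}=O(T^2)\,\mu^{L'/2}$, so

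$$L'=O\bigl(T(L+T\log L)\bigr)=O_k(T^{2+1/k}).$$

Put $\beta=1-1/L'$. The discounts we use are $\mu$, $\gamma$ and $\beta$, and they satisfy the stated bound. Finally, choose an integer $\ell_0\ge36T$ such that $\ell\mu^\ell\le\eta$ and $\binom\ell k\beta^\ell\le1$ for all $\ell\ge\ell_0$.

**The free reading.** We have $\beta\ge1/2$ and $\beta^T\ge2/3$. The first $T$ bits contribute between $0$ and $1/3$ to $(1-\beta)x(\beta)$. By the greedy expansion, the remaining bits can contribute any number in $[0,\beta^T]$. Every value in $[1/3,2/3]$ is therefore attainable, so $x(\beta)$ is free.

**The test.** Divide a track into blocks of length $T$, numbered from zero. Let $c$ be the bit sequence whose $j$th block consists of ones if $D_j=-1$, and of zeros otherwise. Write $\Delta=x-c$ and

$$u=\Delta(\mu),\qquad v=\Delta(\gamma),\qquad v'=\Delta^{[1]}(\gamma).$$

Each of these is a reading minus a constant. The test is

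$$x^{[k]}(\beta)\le G,\qquad 0<u\le\eta,\qquad v'^2\le\eta^2,\qquad v=u^9,\qquad v'=(\ell_0+n)\,v .$$

**Completeness.** Given $w$ and $n$, let block $j\le35$ of $x$ be $w$ if $D_j=1$, the complement of $w$ if $D_j=-1$, and zero if $D_j=0$. After these blocks put a single 1, at position $\ell=\ell_0+n$. This track begins with $w$, and as a polynomial in $\xi$,

$$\Delta(\xi)=w(\xi)D(\xi^T)+\xi^\ell .$$

The first term has a zero at $\mu$ and a double zero at $\gamma$. Hence $u=\mu^\ell$, $v=\gamma^\ell$ and $v'=\ell\gamma^\ell$. Also $x^{[k]}(\beta)\le\binom{36T}{k+1}+1\le G$. All six conditions hold.

**Soundness.** Suppose that the conditions hold. For $L\le t\le L'$ we have $\binom tk\beta^t\ge\binom Lk/4>G$, so $x_t=0$. Consequently

$$\Delta(\xi)=P(\xi)+\sum_{t\in X}\xi^t ,$$

where $P$ has degree less than $L$ and coefficients in $\{-1,0,1\}$, and $X$ is a set of integers greater than $L'$.

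Each of $u,v,v'$ has modulus at most $\eta$, and $X$ contributes less than $\eta$ to each. So the three numbers

$$P(\mu),\qquad P(\gamma),\qquad P^{[1]}(\gamma)$$

have modulus less than $2\eta$. We claim that they vanish.

The number $\mu$ is a root of $\xi^{27T}+\xi^{18T}-1$. The three numbers are therefore algebraic integers in $\mathbb Q(\mu)$, a field of degree at most $27T$. The roots of $y^3+y^2-1$ have modulus at most 2, so every conjugate $\mu'$ of $\mu$ satisfies $|\mu'|^{9T}\le2$. It follows that all conjugates of the three numbers have modulus at most $L^22^{L/T}$. By the definition of $\eta$, their field norms have modulus less than 1. These norms are integers, so they are zero, which proves the claim.

We are left with

$$u=\sum_{t\in X}\mu^t,\qquad v=\sum_{t\in X}\mu^{9t},\qquad v'=\sum_{t\in X}t\mu^{9t}.$$

Since $u>0$ and $v=u^9$, the set $X$ has exactly one element $\ell$. The last condition then gives $n=\ell-\ell_0$, an integer. ∎

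**Theorem 4.4.2 (Constant size, polynomial patience).** *For every $\epsilon>0$ there are constants $m_\epsilon$ and $C_\epsilon$ with the following property. For every $T$ there is a stochastic Moore machine with at most $m_\epsilon$ states and patience at most $C_\epsilon T^{2+\epsilon}$ such that every depth-$T$ behaviour is explained by some prior on it.*

*Proof.* Take $k\ge1/\epsilon$ in Lemma 4.4.1, and apply Proposition 4.2.2 and Lemma 4.1.2. ∎

## 5 Small and impatient explanations can be refuted

In the constructions above, the early actions are very nearly tied, which lets fine details of the prior decide between them. We will show that a clearly inferior action must appear within $O(mH)$ steps. We then count the possible patterns of such actions.

Fix a machine with at most $m$ states and patience at most $H$, where $H\ge1$. Let $d\le m$ be the number of live states, and put

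$$\ell=\lceil4H\rceil,\qquad \delta=\frac1{16\ell},\qquad t_0=7(m+2)\ell\le105\,mH .$$

### 5.1 Contraction cannot be postponed

For a function $p\colon\mathbb R^d\to[0,\infty)$ on row vectors, define

$$(\mathcal Bp)(b)=\max_a\sum_sp(bM_{s,a}).$$

The operator $\mathcal B$ is monotone, subadditive and positively homogeneous. Consider the norm

$$q(b)=\sup_\pi\sum_h\pi(h)\,\|bM_h\|_1 .$$

The patience bound gives $q\le H\|\cdot\|_1$. Separating the first step gives $q=\|\cdot\|_1+\mathcal Bq$. Thus

$$\mathcal Bq\le(1-1/H)\,q .$$

We need contraction in another seminorm, whose ratio to $q$ may vary arbitrarily with the direction. To compare a norm $p$ with $q$ we use the norms

$$K_c(x)=\min_{x=y+z}\bigl(p(y)+c\,q(z)\bigr),\qquad c>0 .$$

Here $K_c$ is nondecreasing in $c$, $K_c/c$ is nonincreasing, and $K_c\le\min(p,cq)$. Also $K_c=cq$ for small $c$, and $K_c=p$ for large $c$.

**Definition 5.1.1 (Bent intervals).** An interval $[u,v]\subset(0,\infty)$ is *bent* if, for some $c\in[u,v]$ and some $x$,

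$$K_c(x)>4\Bigl(K_u(x)+\frac cvK_v(x)\Bigr).$$

**Lemma 5.1.2 (Few intervals are bent).** *A family of bent intervals with disjoint interiors has at most $d$ members.*

*Proof.* Take bent intervals $[u_i,v_i]$ for $1\le i\le n$, with $v_i\le u_{i+1}$. Choose witnesses $c_i,x_i$ with $K_{c_i}(x_i)=1$, so that

$$K_{u_i}(x_i)+\frac{c_i}{v_i}K_{v_i}(x_i)<\frac14 .\tag{1}$$

The two monotonicity properties give $u_i/c_i<1/4$ and $c_i/v_i<1/4$. By the Hahn–Banach theorem there are linear forms $\varphi_i$ with $\varphi_i(x_i)=1$ and $|\varphi_i|\le K_{c_i}\le\min(p,c_iq)$.

Let $x_i=y+z$ and $x_i=y'+z'$ be optimal decompositions at $u_i$ and $v_i$ respectively. Put

$$e_i=z-z'=y'-y=x_i-y-z'.$$

Applying (1) to these three expressions in turn gives

$$q(e_i)<\frac1{4u_i},\qquad p(e_i)<\frac{v_i}{4c_i},\qquad \varphi_i(e_i)>\frac34 .$$

Set $w_j=\prod_{l<j}v_l/c_l$ and $G_{ij}=\varphi_i(e_j)\,w_j/w_i$. For $i>j$,

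$$|G_{ij}|\le\frac{v_j}{4c_j}\prod_{l=j}^{i-1}\frac{c_l}{v_l}\le4^{-(i-j)}.$$

For $i<j$, using $v_l\le u_{l+1}$,

$$|G_{ij}|\le\frac{c_i}{4u_j}\prod_{l=i}^{j-1}\frac{u_{l+1}}{c_l}=\frac14\prod_{l=i+1}^{j-1}\frac{u_l}{c_l}\le4^{-(j-i)}.$$

In each row the off-diagonal entries have total modulus less than $2/3$, while the diagonal entry exceeds $3/4$. So $G$ is invertible. The $e_j$ are therefore linearly independent, and $n\le d$. ∎

**Lemma 5.1.3 (Bounded delay).** *If $p$ is a seminorm with $\mathcal Bp\le p$, then $\mathcal B^{j\ell}p\le16^{d+2}\,2^{-j}p$ for every integer $j\ge0$.*

*Proof.* We may assume that $p$ is a norm, by adding a positive multiple of $q$ and letting that multiple tend to zero.

Applying the matrices to both parts of a decomposition shows that $\mathcal BK_c\le K_{(1-1/H)c}$, where $K_0=0$. Since $(1-1/H)^\ell\le e^{-4}<1/32$, we get

$$\mathcal B^\ell K_c\le K_{c/32}.$$

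Choose $c_0$ with $K_{c_0}=c_0q$. As long as $K_{c_i}\ne p$, let $c_{i+1}$ be the first of $2c_i,4c_i,\dots$ for which either $[c_i,c_{i+1}]$ is bent or $K_{c_{i+1}}=p$. By Lemma 5.1.2 this stops at some $c_n$ with $n\le d+1$.

For each $i<n$ we have

$$K_{c_{i+1}/32}\le4K_{c_i}+\tfrac14K_{c_{i+1}} .$$

This is immediate if $c_{i+1}/32\le c_i$. Otherwise it holds because $[c_i,c_{i+1}/2]$ is not bent. Also $K_{c_0/32}=K_{c_0}/32$.

The function $\Phi=\sum_{i=0}^n16^{n-i}K_{c_i}$ therefore satisfies

$$\mathcal B^\ell\Phi\le\tfrac14\Phi+\tfrac14\Phi=\tfrac12\Phi .$$

Since $p\le\Phi\le16^{d+2}p$, iteration gives the result. ∎

### 5.2 Costly actions

For any row vector $b$, possibly with negative entries, define

$$U(b)=\sup_\pi b\alpha_\pi,\qquad Q(b,a)=br+\sum_sU(bM_{s,a}).$$

Continuations after different letters can be chosen independently, so $U(b)=\max_aQ(b,a)$.

The *regret* of an action is $R(b,a)=U(b)-Q(b,a)$. The *spread* is $N(b)=U(b)+U(-b)$, the difference between the best and worst values. The spread is a seminorm, and for every $a$,

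$$N(b)=R(b,a)+R(-b,a)+\sum_sN(bM_{s,a}).\tag{2}$$

In particular $\mathcal BN\le N$.

**Lemma 5.2.1 (A costly action comes soon).** *If $N(b)>0$, there are a history $g$ with $|g|<t_0$ and an action $a$ such that $R(bM_g,a)>4\delta N(bM_g)$.*

*Proof.* Suppose not. For $|g|<t_0$, apply (2) to $bM_g$ with an action of zero regret for $-bM_g$. This gives

$$\mathcal BN(bM_g)\ge(1-4\delta)N(bM_g).$$

By induction on $i$, we have $\mathcal B^iN(bM_g)\ge(1-4\delta)^iN(bM_g)$ whenever $|g|+i\le t_0$.

Put $j=7(m+2)$, so that $t_0=j\ell$. Since $(1-4\delta)^\ell\ge3/4$, Lemma 5.1.3 gives

$$(3/4)^jN(b)\le\mathcal B^{j\ell}N(b)\le16^{m+2}\,2^{-j}N(b).$$

This is impossible, because $(3/2)^7>16$. ∎

To count patterns we use the following consequence of Warren's theorem [15, 16]: a list of $n\ge1$ real polynomials of degree at most $D\ge1$ in $v$ variables takes at most $(8eDn)^v$ sign patterns in $\{-,0,+\}^n$. The function $U$ is a supremum over infinitely many policies, so we first approximate it.

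**Lemma 5.2.2 (Few patterns of costly actions).** *Fix $m,H,T$. To each environment with at most $m$ states and patience at most $H$ one can assign a set $\mathcal F\subseteq\Sigma^{<T}\times A$ such that, for $|h|<T$,*

$$R(b_h,a)>4\delta N(b_h)\ \Longrightarrow\ (h,a)\in\mathcal F\ \Longrightarrow\ R(b_h,a)>0 .$$

*At most $\exp(Te^{C_1mH})$ different sets are assigned, for a constant $C_1$.*

*Proof.* Let $\mathcal D$ be the closed convex hull of the vectors $\alpha_\pi-\alpha_{\pi'}$. It is compact and symmetric, and its support function is $N$.

Choose a maximal set $\Gamma$ of vectors $\alpha_\pi$ whose pairwise differences lie outside $\delta\mathcal D$. The sets $\alpha+\frac\delta2\mathcal D$, for $\alpha\in\Gamma$, are disjoint and lie in one translate of $(1+\frac\delta2)\mathcal D$. Comparing volumes in the span of $\mathcal D$ gives

$$|\Gamma|\le\nu:=(1+2/\delta)^m\le(161H)^m\le e^{6mH}.$$

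By maximality, every $\alpha_\pi$ lies in $\Gamma+\delta\mathcal D$. Thus $\tilde U(b)=\max_{\alpha\in\Gamma}b\alpha$ satisfies $U-\delta N\le\tilde U\le U$.

Put $(h,a)$ in $\mathcal F$ when $b=b_h$ satisfies

$$\tilde U(b)-br-\sum_s\tilde U(bM_{s,a})>2\delta\bigl(\tilde U(b)+\tilde U(-b)\bigr).\tag{3}$$

As $\mathcal BN\le N$, the left side is within $\delta N(b)$ of $R(b,a)$. The right side lies between $\delta N(b)$ and $2\delta N(b)$. This proves both implications.

Pad the vectors and matrices with zeros to dimension $m$, and list $\Gamma$ with repetitions to length $\nu$. Regard the entries of $\psi$, $r$, the $M_{s,a}$ and the members of $\Gamma$ as variables. There are $2m+|\Sigma|m^2+m\nu$ of them.

Condition (3) says that there is an $\alpha\in\Gamma$ such that, for all $\alpha'\in\Gamma$ and all $(\alpha_s)\in\Gamma^S$,

$$\psi M_h\Bigl((1-2\delta)\alpha+2\delta\alpha'-r-\sum_sM_{s,a}\alpha_s\Bigr)>0 .$$

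So $\mathcal F$ is determined by the signs of at most $|A||\Sigma|^T\nu^{|S|+2}$ fixed polynomials of degree at most $T+2$. By Warren's bound, the logarithm of the number of possibilities is $O(m^2\nu\,(T+mH))$. This is at most $Te^{C_1mH}$ for a suitable $C_1$. ∎

### 5.3 Most behaviours have no such explanation

**Theorem 5.3.1 (Size times patience is at least linear).** *There is a constant $c>0$, depending only on $|S|$ and $|A|$, with the following property. If $m,H\ge1$ and $mH\le cT$, then the proportion of depth-$T$ behaviours explained by some environment with at most $m$ states and patience at most $H$ is at most $\exp(-|S|^{T/2})$.*

*Proof.* Take $c$ small enough that $t_0<T$. Suppose that such an environment explains $f$, and let $\mathcal F$ be its set from Lemma 5.2.2.

By Lemma 3.3.1, at each history $h$ of length less than $T$ that follows $f$, we have $N(b_h)>0$ and the action of $f$ has zero regret. Together with Lemma 5.2.1, this gives two properties.

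1. If $h$ follows $f$ and $a$ is the next action of $f$, then $(h,a)\notin\mathcal F$.
2. For every $h$ of length $T-t_0$ that follows $f$, some pair $(hg,a)$ with $|g|<t_0$ belongs to $\mathcal F$.

Now fix $\mathcal F$ and draw $f$ uniformly. Reveal its values on words of length less than $T-t_0$. This determines the $|S|^{T-t_0}$ histories in property 2, and whether that property holds. If it does, choose a pair $(hg,a)$ for each of these histories.

The event that $f$ follows $g$ after $h$ and then plays $a$ prescribes at most $t_0$ unrevealed values. It therefore has probability at least $|A|^{-t_0}$. These events involve disjoint sets of values for different $h$, so they are independent. Property 1 requires all of them to fail. Hence both properties hold with probability at most

$$\bigl(1-|A|^{-t_0}\bigr)^{|S|^{T-t_0}}\le\exp\bigl(-|S|^T|\Sigma|^{-t_0}\bigr).$$

For small $c$, both $|\Sigma|^{t_0}$ and $e^{C_1mH}$ are at most $|S|^{T/4}$. Summing over $\mathcal F$ bounds the required proportion by

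$$\exp\bigl(T|S|^{T/4}-|S|^{3T/4}\bigr).$$

Since $T\ge1/c$, this is at most $\exp(-|S|^{T/2})$ when $c$ is small enough. ∎

**Corollary 5.3.2 (Length of a refuting experiment).** *Let $T^*(m,H)$ be the least $T$ for which some depth-$T$ behaviour has no explanation with at most $m$ states and patience at most $H$. There is a constant $C$, and for every $\epsilon>0$ a constant $c_\epsilon>0$, such that*

$$c_\epsilon\bigl(m+H^{1/2-\epsilon}\bigr)\le T^*(m,H)\le C\,mH$$

*whenever $m$ and $H$ both exceed a threshold depending only on $\epsilon$ and the alphabets.*

*Proof.* Theorem 5.3.1 gives the upper bound. Theorem 4.3.1 gives $T^*=\Omega(m)$ once $H$ exceeds a constant. Theorem 4.4.2 gives $T^*=\Omega_\epsilon(H^{1/(2+\epsilon)})$ once $m\ge m_\epsilon$, and $1/(2+\epsilon)\ge1/2-\epsilon$. ∎

For a sufficiently large constant number of states, the patience needed to explain every depth-$T$ behaviour thus lies between $\Omega(T)$ and $O(T^{2+\epsilon})$. We do not know which exponent is correct.

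## 6 Whole policies can need large explanations

The testing environment of a deterministic $n$-state policy is a unifilar machine with $n+1$ states. After Section 4 one might expect hidden states to allow a large saving here as well. In the worst case they do not.

**Theorem 6.0.1 (Testing environments are nearly optimal).** *For every odd $k$ there is a deterministic policy with $k+4$ states such that every machine specifying it, with any prior and any patience, has at least $k$ live states.*

*Proof.* The states are the residues modulo $k$, together with $P,P',Q,X$. The policy starts at residue $0$. It plays 1 in state $X$ and 0 elsewhere. Its transitions are as follows, with any further sensor values treated as 0.

| state | $0$ | $i\ne0$ | $P$ | $P'$ | $Q$ | $X$ |
|---|---|---|---|---|---|---|
| sensor 0 | $1$ | $i+1$ | $Q$ | $Q$ | $P$ | $X$ |
| sensor 1 | $P'$ | $i$ | $P'$ | $X$ | $Q$ | $X$ |

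The policies $\pi_P$ and $\pi_Q$ that start at $P$ and $Q$ differ, as the sensor word $11$ shows.

Let $I$ be any set of residues. Since $k$ is odd, each residue $i$ has a unique $j_i\in\{0,\dots,2k-1\}$ such that $j_i\equiv-i\pmod k$ and $j_i$ is even exactly when $i\in I$. Form a sensor word from $2k$ blocks, numbered from zero. Block $j$ is $10$ if $j$ is one of the $j_i$, and is $0$ otherwise.

Starting from $i$, the policy leaves the residues precisely in block $j_i$, and ends that block at $Q$. Each later block exchanges $P$ and $Q$. So the word takes $i$ to $P$ if $i\in I$, and to $Q$ otherwise. All actions along the way are 0, so the corresponding history $g_I$ is the same for every $i$.

Suppose that an environment specifies the policy. Let $b_i$ be the belief after $i$ steps with sensor value 0 and action 0, for $0\le i<k$. By Lemma 3.3.1, the number

$$b_iM_{g_I}(\alpha_{\pi_P}-\alpha_{\pi_Q})$$

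is positive for $i\in I$ and negative for $i\notin I$.

If $\sum_ic_ib_i=0$ with some $c_i\ne0$, take $I=\{i:c_i>0\}$. Multiplying the relation by $M_{g_I}(\alpha_{\pi_P}-\alpha_{\pi_Q})$ gives a strictly positive number, a contradiction. The $k$ beliefs are therefore linearly independent, and there are at least $k$ live states. ∎

## References

1. S. McGregor, timorl and N. Virgo. Formalising the intentional stance 2: a coinductive approach. arXiv:2501.09173, 2025.
2. S. McGregor, timorl and N. Virgo. Formalising the intentional stance 1: attributing goals and beliefs to stochastic processes. arXiv:2405.16490, version of January 2025.
3. L. Orseau, S. McGregor McGill and S. Legg. Agents and devices: a relative definition of agency. arXiv:1805.12387, 2018.
4. M. Biehl and N. Virgo. Interpreting systems as solving POMDPs: a step towards a formal understanding of agency. *International Workshop on Active Inference*, 2022.
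5. M. Boldrin and L. Montrucchio. On the indeterminacy of capital accumulation paths. *Journal of Economic Theory* 40, 1986.
6. E. Shmaya and L. Yariv. Experiments on decisions under uncertainty: a theoretical framework. *American Economic Review* 106, 2016.
7. S. Cifuentes. General agents contain world models, even under partial observability and stochasticity. arXiv:2602.03146, 2026.
8. A. Nayebi. What capable agents must know: selection theorems for robust decision-making under uncertainty. arXiv:2603.02491, 2026.
9. P. Turakainen. Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society* 21, 1969.
10. A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.
11. P. C. Bell. Polynomially ambiguous probabilistic automata on restricted languages. *ICALP*, 2019.
12. M. Dimitrijevs and A. Yakaryılmaz. Probabilistic verification of all languages. arXiv:1807.04735, 2018.
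13. A. M. Garsia. Arithmetic properties of Bernoulli convolutions. *Transactions of the American Mathematical Society* 102, 1962.
14. R. D. Smallwood and E. J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research* 21, 1973.
15. H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 1968.
16. P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
17. J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra and its Applications* 368, 2003.
18. E. Breuillard. On the joint spectral radius. arXiv:2103.09089, 2021.
19. J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.
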